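# Universality of rounded psd, binary psd and cut polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Letchford and Sørensen proved that the rounded psd inequalities for the max-cut problem define a polytope. We show that every non-empty rational polytope is affinely equivalent to a face of such a polytope. The order needed is polynomial in the size of any boolean circuit that outputs a linear description, even one with exponentially many inequalities. Conversely, every face has a circuit of polynomial size. We then prove a polar result for the binary psd, boolean quadric, cut, multicut and clique partitioning polytopes. In each family, every rational polytope of positive dimension occurs, up to projective equivalence, as a face figure. Here the order is polynomial in the size of a circuit that outputs the vertices.

**Keywords** Polyhedral combinatorics · Universality · Hypermetric inequalities · Cut polytope · Binary psd polytope

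**Mathematics Subject Classification** 90C57 · 52B12 · 90C27 · 68Q17

## 1 Introduction

Let $E_n$ be the edge set of the complete graph on $\{1,\dots,n\}$, and write $\sigma(a)=\sum_i a_i$. The *rounded psd* inequalities are

$$\sum_{\{i,j\}\in E_n}a_ia_jy_{ij}\le\lfloor\sigma(a)^2/4\rfloor\qquad(a\in\mathbb Z^n,\ \sigma(a)\text{ odd}).\tag{1}$$

They are valid for the cut polytope, and those with $\sigma(a)=1$ are the *hypermetric* inequalities. Answering a question of Avis and Umemoto [2], Letchford and Sørensen [12] proved that (1) defines a polytope, which we denote by $\mathcal R_n$. Deza and Dutour Sikirić [6] computed it for $n\le8$.

Letchford and Sørensen also introduced the *binary psd polytope* $\mathcal P_n$, the convex hull of the positive semidefinite (psd) 0–1 matrices of order $n$. They proposed it as a master polytope, because its facets determine those of the boolean quadric, cut, multicut and clique partitioning polytopes.

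We determine, up to a polynomial change in the order, for which polytopes these families can act as masters.

- If the inequalities of a non-empty polytope are output by a boolean circuit of size $s$, then it is affinely equivalent to a *face* of $\mathcal R_n$, with $n$ polynomial in $s$ (Theorem 1). This covers matching polytopes, subtour elimination polytopes and the polar of $\mathcal P_k$.
- If the vertices of a full-dimensional polytope are output by a circuit of size $s$, then it is a *face figure* of $\mathcal P_N$, with $N$ polynomial in $s$. The same holds for the other four families (Theorem 2). For example, the facets of a travelling salesman polytope correspond linearly and bijectively to the facets through one face of a cut polytope of polynomial order.

Both statements have converses (Propositions 4 and 5).

Several other universality results are known. Billera and Sarangarajan [3] showed that every 0–1 polytope is a face of an asymmetric travelling salesman polytope, in general of exponential order. De Loera and Onn [5] represented every rational polytope as a three-way transportation polytope. Their construction is polynomial in an explicit list of constraints, and a small transportation polytope cannot have a face with exponentially many facets.

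The results closest to Theorem 2 are due to Maksimenko and to Fiorini. Maksimenko [13] showed that a 0–1 polytope with efficiently recognisable vertices is a *projection* of a face of a small boolean quadric polytope; see also [11]. A projection does not preserve the facets or the face lattice. Fiorini [10] converted any single facet of a 0–1 polytope into a facet of an acyclic subgraph polytope. Theorem 2 transfers all of the facets at once, together with their incidences.

Section 2 fixes the terminology. In Sect. 3, we turn a circuit into a polytope defined by the symmetric differences of a family of sets. Section 4 places that polytope inside $\mathcal R_n$ and proves the two theorems. Section 5 gives consequences, including the complexity of the separation problems left open in [12]. Section 6 lists some open questions.

## 2 Preliminaries

This section covers known polyhedral facts (Sect. 2.1), face figures (Sect. 2.2) and circuits (Sect. 2.3).

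### 2.1 Known results

For $y\in\mathbb R^{E_n}$ and $a\in\mathbb R^n$, let

$$f_y(a)=-\sum_{i<j}a_ia_jy_{ij}.$$

Then (1) reads $\sigma(a)^2+4f_y(a)\ge1$. The hypermetric inequalities read $f_y(a)\ge0$ and define the *hypermetric cone* $\mathrm{HYP}_n$, which is polyhedral [7]. The bound $y_{ij}\le1$ is the case $a_i=2$, $a_j=1$ of (1).

By *the five polytopes of order $N$* we mean $\mathcal P_N$, the boolean quadric polytope $\mathrm{BQP}_N$, and the cut, multicut and clique partitioning polytopes on $N+1$ vertices. All are full-dimensional. The *boolean quadric cone* $\mathrm{BQC}_N$ is generated by the vectors $((x_i)_i,(x_ix_j)_{i<j})$ with $x\in\{0,1\}^N$. Its homogeneous valid inequalities are thus the multilinear polynomials of degree at most two that vanish at the origin and are non-negative on $\{0,1\}^N$.

We use two published facts.

**Fact 1** ([12, Propositions 7, 11, 13, 14 and Sect. 4.3]) *Each of the five polytopes of order $N$ has a vertex at which the cone of feasible directions is linearly isomorphic, by an explicit map, to $\mathrm{BQC}_N$.*

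**Fact 2** ([8, Sect. 14.2] and [12, Proposition 19]) *For $n\ge2$, $\mathrm{HYP}_{n+1}$ is defined by the hypermetric inequalities with $\max_i|a_i|\le n!$. Hence $\mathcal R_n$ is defined by the inequalities (1) with $\max_i|a_i|\le2\,n!$.*

### 2.2 Representations and face figures

We say that $Q\subset\mathbb R^d$ is *represented as* $Q'\subset\mathbb R^{d'}$ if an injective rational affine map $\mathbb R^d\to\mathbb R^{d'}$ takes $Q$ onto $Q'$. To compute a representation is to compute this map, together with the data defining $Q'$.

We identify an inequality $h\ge0$ with the affine function $h$. Let $G$ be a non-empty proper face of a full-dimensional polytope $\mathcal Y$. The valid inequalities that are tight on $G$ form a pointed cone $D(G)$, whose extreme rays are the facets containing $G$.

A full-dimensional polytope $\Pi$ is a *face figure* of $\mathcal Y$ at $G$ if the cone of all valid inequalities of $\Pi$ is linearly isomorphic to $D(G)$. This is the usual notion, and it determines $\Pi$ up to projective equivalence. The face lattice of $\Pi$ is then the lattice of faces of $\mathcal Y$ that contain $G$.

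### 2.3 Polytopes given by circuits

A *circuit of size $s$* has $s$ nodes, each of which is an input bit or the NAND of two earlier nodes. It has integer outputs $g_0,\dots,g_d$, where $d\ge1$. Each output is the difference of two binary numbers whose digits are nodes. Each output uses at least one node, and no node serves as a digit twice.

Let $\xi\in\{0,1\}^s$ list values for the nodes. Then each $g_k$ is a linear function of $\xi$, and we have $d<s$ and $\sum_k|g_k(\xi)|\le2^s$. We call $\xi$ *consistent* if it respects every gate. The circuit *describes* the set

$$\Big\{z\in\mathbb R^d:\ g_0(\xi)+\sum_{k=1}^dg_k(\xi)z_k\ge0\ \text{ for all consistent }\xi\Big\}.$$

If $g_0(\xi)>0$ for all consistent $\xi$, the circuit *generates* the convex hull of the corresponding points $(g_1(\xi),\dots,g_d(\xi))/g_0(\xi)$.

Every rational polytope is described by some circuit and, if non-empty, generated by another. Note that a circuit may read an inequality together with a certificate, and output $0\ge0$ when the certificate fails.

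Our first lemma is a dual form of the encoding in [11,13]. The penalty is due to Rosenberg [15].

**Lemma 1** *Given a circuit of size $s$ that describes a non-empty polytope $Q\subset\mathbb R^d$, one can compute in polynomial time a positive integer $\rho$ and an expression*

$$\Phi_z(\xi)=\sum_{1\le i<j\le s}\varphi^z_{ij}(\xi_i,\xi_j)\qquad(\xi\in\{0,1\}^s),$$

*in which each value $\varphi^z_{ij}(\alpha,\beta)$ is an affine function of $z$, such that:*

1. *$z\in Q$ if and only if $\Phi_z\ge0$ on $\{0,1\}^s$;*
2. *the map $z\mapsto\Phi_z$ is injective;*
3. *$|\varphi^z_{ij}(\alpha,\beta)|\le\rho$ whenever $z\in Q$.*

*Proof* For a gate $k$ with inputs $i,j$, consider

$$\xi_i\xi_j+(3-2\xi_i-2\xi_j)(1-\xi_k).$$

This is zero if the gate is respected and at least one otherwise. Let $\pi(\xi)$ be the sum of these penalties over all gates, and put

$$\Phi_z(\xi)=g_0(\xi)+\sum_kg_k(\xi)z_k+2^{s^2+s}\pi(\xi).$$

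This has degree at most two in $\xi$, so it has the required form. By Cramer's rule, $|z_k|\le2^{s^2}$ on $Q$. Hence $\Phi_z(\xi)\ge0$ when $z\in Q$ and $\xi$ is inconsistent, which gives property 1. The same bound on $z$ yields $\rho$. Finally, if $\Phi_z=\Phi_{z'}$, then $Q$ is invariant under translation by $z-z'$, so $z=z'$. □

## 3 Odd-sum polytopes

We now introduce an intermediate class of polytopes (Sect. 3.1). We show that it can express linear equations (Sect. 3.2) and circuits (Sect. 3.3), and then that a single family of sets suffices (Sect. 3.4).

### 3.1 Definitions

Let $X$ be a finite set. For $u\in\mathbb R^X$ and $W\subseteq X$, the *weight* of $W$ is $u(W)=\sum_{e\in W}u_e$. A *sum* of sets always means their symmetric difference.

Let $\mathcal U=(\mathcal U_1,\dots,\mathcal U_p)$ be a list of non-empty families of subsets of $X$. A sum of members of these families is an *odd sum* if exactly one family contributes an odd number of terms. For $p=1$, this just means that the number of terms is odd. We call $\mathcal U$ *covering* if any two elements of $X$, distinct or not, lie in a common member of some family.

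For covering $\mathcal U$, the *odd-sum polytope* is

$$\mathrm{OS}(\mathcal U)=\{u\in\mathbb R^X_+:\ u(U)=1\text{ for all members }U,\ \ u(W)\ge1\text{ for all odd sums }W\}.$$

For $p=1$, it is a face of the covering polyhedron of a binary clutter. The members are listed explicitly, but there may be exponentially many odd sums.

*Example* Take the single family formed by the seven lines of the Fano plane. It is covering, and its odd sums are the lines and the whole plane. The odd-sum polytope is the single point $(1/3,\dots,1/3)$. □

### 3.2 Linear equations

The next lemma removes large coefficients by binary expansion, as in the first step of [5]. It also provides the covering property.

**Lemma 2** *Given rational equations for a non-empty affine subspace $\Lambda\subseteq\mathbb R^{X_0}$, where $X_0\ne\emptyset$, one can compute in polynomial time a set $X\supseteq X_0$ and subsets $U_1,\dots,U_p$ of $X$ such that:*

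1. *any two elements of $X$ lie in some $U_j$, and $|U_j\cap X_0|\le2$ for all $j$;*
2. *restriction to $X_0$ is a bijection from $\{u\in\mathbb R^X:u(U_j)=1\text{ for all }j\}$ onto $\Lambda$;*
3. *if such a vector $u$ has its restriction in $[0,1/2]^{X_0}$, then $u\ge0$.*

*Proof* Introduce two variables $h,h'$, both intended to have value $1/2$. Using $h$ for the constant term, write each equation of $\Lambda$ as

$$\sum_iA_iu_i=\sum_iB_iu_i,$$

where $i$ ranges over $X_0\cup\{h\}$ and $A,B$ are non-zero, non-negative integer vectors. Divide by the least power of two that exceeds $\sum_i(A_i+B_i)$, and expand the coefficients in binary. Each side becomes a sum of polynomially many terms $u_i/2^t$ with $t\ge0$.

Introduce variables for the successive halves and for the partial sums. Every relation can then be written as $u_i=u_k$ or as $u_i+u_j=u_k$. For instance, $u_k$ is halved by imposing $u_i=u_j$ and $u_i+u_j=u_k$. By introducing copies, we may assume that the variables within a relation are distinct. All new variables are determined by those in $X_0$, and lie in $[0,1/2]$ when those in $X_0$ do.

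Let $X$ consist of all the variables, including $h$ and $h'$, together with a new partner $\bar\imath$ for each variable $i$. Take the following sets:

- $\{i,\bar\imath,j,\bar\jmath\}$ for all distinct variables $i,j$;
- $\{h,i,\bar\imath\}$ and $\{h',i,\bar\imath\}$ for one fixed $i\in X_0$;
- $\{i,\bar k,h'\}$ for each relation $u_i=u_k$;
- $\{i,j,\bar k,h'\}$ for each relation $u_i+u_j=u_k$.

There are at least three variables, so the sets of the first kind all have weight one exactly when $u_i+u_{\bar\imath}=1/2$ for all $i$. The second kind then says that $u_h=u_{h'}=1/2$, and the last two kinds express the relations. The three properties follow. □

### 3.3 Circuits

The difficulty here is that every member must have weight one for all $z$, while the odd sums must detect the sign of $\Phi_z$. We arrange this by writing each test set as a sum of three sets of weight one.

**Proposition 1** *Given a circuit that describes a non-empty polytope $Q$, one can represent $Q$ in polynomial time as $\mathrm{OS}(\mathcal U)$, where $\mathcal U$ is a covering list of at least two families.*

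*Proof* Take $\Phi_z$ and $\rho$ from Lemma 1. Let $X_0$ consist of the tuples

$$(i,j,k,l;\alpha,\beta,\gamma)\qquad(1\le i<j\le s;\ \ k,l\in\{1,2,3\};\ \ \alpha,\beta,\gamma\in\{0,1\}).$$

The eight elements that share $(i,j,k,l)$ form a *group*, and $(\alpha,\beta,\gamma)$ is the *label* of an element. There are $\nu=9\binom s2\ge9$ groups. Give each element the weight

$$w^z(i,j,k,l;\alpha,\beta,\gamma)=\frac1\nu+\frac{(3\gamma-1)\,\varphi^z_{ij}(\alpha,\beta)}{2\nu^2\rho}.$$

Then

$$\frac{\nu-1}{\nu^2}\le w^z_e\le\frac{\nu+1}{\nu^2}\qquad(z\in Q,\ e\in X_0).\tag{2}$$

Let $|\cdot|$ count the ones in a binary vector. For $\xi\in\{0,1\}^s$ and $\tau\in\{0,1\}^3$ with $|\tau|$ odd, let $S(\xi,\tau)$ contain, from each group $(i,j,k,l)$, the element with label $(\xi_i,\xi_j,\tau_k)$. Adding over the groups gives

$$w^z(S(\xi,\tau))=1+\frac{9(|\tau|-1)}{2\nu^2\rho}\,\Phi_z(\xi).\tag{3}$$

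In particular, $z\mapsto w^z$ is injective.

Let $\mathcal S$ be the family of sets $S(\xi,\tau)$ with $|\xi|\le2$ and $|\tau|=1$. By (3), its members have weight one for every $z$. We need three observations.

(a) *Every $S(\xi,\tau)$ is an odd sum of $\mathcal S$.* First let $|\tau|=1$. Each coordinate of the incidence vector of $S(\xi,\tau)$ is a polynomial of degree at most two in $\xi$ over $\mathbb F_2$. By interpolation, every such polynomial $p$ satisfies

$$p(\xi)=\sum_{|\zeta|\le2}\lambda_\zeta(\xi)\,p(\zeta),$$

with coefficients independent of $p$. Taking $p=1$ shows that an odd number of the coefficients are non-zero. This settles the case $|\tau|=1$. Finally, $S(\xi,(1,1,1))$ is the sum of the three sets $S(\xi,\tau)$ with $|\tau|=1$.

(b) *Every odd sum $W$ of $\mathcal S$ is some $S(\xi,\tau)$ or has at least $\nu+2$ elements.* Indeed, $W$ meets each group in an odd number of elements. Modulo 2, the total of the labels in a group is additive under symmetric difference. So if $W$ meets each group once, then $W=S(\xi,\tau)$, where $(\xi,\tau)$ is the total, modulo 2, of the parameters of the terms.

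(c) *A non-empty sum of an even number of members of $\mathcal S$ has at least six elements.* It meets some group at least twice, and it is invariant under changes of $l$.

Apply Lemma 2 to $\Lambda=\{w^z:z\in\mathbb R^d\}$, and let

$$\mathcal U=(\mathcal S,\{U_1\},\dots,\{U_p\}).$$

This list is covering. Let $u^z$ be the unique extension of $w^z$ given by the lemma. The map $z\mapsto u^z$ is affine and injective, and its image contains $\mathrm{OS}(\mathcal U)$.

If $u^z\in\mathrm{OS}(\mathcal U)$, then (a) and (3) give $\Phi_z\ge0$, so $z\in Q$.

Conversely, let $z\in Q$. Then $u^z\ge0$ by (2) and Lemma 2. An odd sum of $\mathcal U$ is of one of two kinds. The first kind is an odd sum of $\mathcal S$. It has weight at least one by (b), (2) and (3), since $(\nu+2)(\nu-1)\ge\nu^2$. The second kind is $U_j\mathbin\triangle W$, where $W$ is a sum of an even number of members of $\mathcal S$. If $W$ is empty, the weight is one. Otherwise, $|W\cap U_j|\le2$ and, by (c), $|W\setminus U_j|\ge4$. Hence

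$$u^z(U_j\mathbin\triangle W)\ge1+\frac{4(\nu-1)-2(\nu+1)}{\nu^2}\ge1.$$

Thus $u^z\in\mathrm{OS}(\mathcal U)$. □

### 3.4 Merging the families

Simply taking the union of the families would create new odd sums. We therefore attach a large tag to each member, chosen so that the new odd sums are heavy. The equations must determine the weights of the tag elements, and the covering property must survive. Suitable tags come from the Maiorana–McFarland bent functions [14] and their symmetric designs [9]. We prove the properties that we use.

Fix $m\ge3$. Let $t$ be the least positive integer with $2^t\ge m(2m+t)^2$, and put $q=2^t$ and $D=(2m+t)^2$. Then $q=O(m^3)$ and $mD\le q$. The first $2m+t$ primes are at most $D$, and at most $t$ of them divide $q-1$. So we can choose distinct primes $d_1,\dots,d_{2m}\le D$ that do not divide $q-1$.

Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. For $I\subseteq\{1,\dots,2m\}$, put $p_I(x)=\sum_{i\in I}x^{d_i}$. A *set of type $I$* is a set of the form

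$$\{(x,x')\in\mathbb F_q^2:\ \mathrm{Tr}(x'p_I(x)+\alpha x+\beta x')+\varepsilon=1\},$$

where $\alpha,\beta\in\mathbb F_q$ and $\varepsilon\in\mathbb F_2$. The sum of sets of types $I$ and $J$ has type $I\mathbin\triangle J$. A set of type $\emptyset$ has $0$, $q^2/2$ or $q^2$ elements, and so has even size. Put $\kappa=(q^2-q)/2$. An *$i$-block* is a set of type $\{i\}$ with $\kappa$ elements.

**Lemma 3** *The following hold for all $i$.*

1. *A set of type $I\ne\emptyset$ has at least $(q^2-Dq)/2$ elements. A set of type $\{i\}$ has at least $\kappa$ elements.*
2. *Any two points of $\mathbb F_q^2$ lie in a common $i$-block.*
3. *A real vector that gives the same weight to all $i$-blocks is constant.*

*Proof* Let $B$ be the set with parameters $I,\alpha,\beta,\varepsilon$. Summing first over $x'$ gives

$$q^2-2|B|=\sum_{x,x'}(-1)^{\mathrm{Tr}(x'p_I(x)+\alpha x+\beta x')+\varepsilon}=(-1)^\varepsilon q\sum_{x:\,p_I(x)=\beta}(-1)^{\mathrm{Tr}(\alpha x)}.$$

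If $I\ne\emptyset$, the last sum has at most $D$ terms. If $I=\{i\}$, it has exactly one, because $x\mapsto x^{d_i}$ permutes $\mathbb F_q$. This proves part 1. It also shows that there is exactly one $i$-block for each pair $(\alpha,\beta)$.

Let $M$ be the square matrix with a row for each $i$-block and a column for each point. Its entry is $-1$ if the point lies in the block, and $1$ otherwise. The entrywise product of two distinct rows is, up to sign, a non-trivial character of $\mathbb F_q^2$. Hence $MM^T=M^TM$ is $q^2$ times the identity. Moreover $M\mathbf 1=q\mathbf 1$, and therefore $M^T\mathbf 1=q\mathbf 1$.

Two distinct points $e,e'$ thus lie together in

$$\tfrac14\sum_B(1-M_{Be})(1-M_{Be'})=\tfrac14(q^2-2q)>0$$

blocks, which proves part 2. If $c$ is as in part 3, then $Mc$ is a multiple of $\mathbf 1$, and so is $c$. □

**Proposition 2** *Given a covering list $\mathcal U=(\mathcal U_1,\dots,\mathcal U_{m-1})$ with $m\ge3$, one can represent $\mathrm{OS}(\mathcal U)$ in polynomial time as $\mathrm{OS}(\mathcal T)$, where $\mathcal T$ is a single covering family.*

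*Proof* Add to the ground set $X$ disjoint copies $C_1,\dots,C_m$ of $\mathbb F_q^2$, called *cells*, and let $\Omega$ be their union. Choose points $o_1\in C_1$ and $o_m\in C_m$. Put $\mathcal U_0=\{\{o_1\}\}$ and $\mathcal U_m=\{\{o_m\}\}$.

For each index $i\in\{1,\dots,2m\}$, fix a standard $i$-block, and say that $i$ *omits* the cell $C_{\lceil i/2\rceil}$. An *$i$-tag* consists of one $i$-block in each cell that $i$ does not omit, with at most two of these blocks being non-standard. Define

$$\mathcal T=\{A\cup U:\ 1\le i\le2m,\ A\text{ an }i\text{-tag},\ U\in\mathcal U_{\lfloor i/2\rfloor}\}.$$

Each of these unions is disjoint, and $\mathcal T$ has polynomial size.

*Covering.* Pairs in $X$ are covered by assumption. For two points of $\Omega$, choose an index that omits neither of their cells, and use Lemma 3. Now take a point of $\Omega$ and an element of some $U\in\mathcal U_j$, where $1\le j<m$. The indices $2j$ and $2j+1$ both use $\mathcal U_j$ and omit different cells, so one of them covers the pair.

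*Equations.* Suppose that $c(T)=1$ for all $T\in\mathcal T$. Varying one block in a tag and applying Lemma 3, we see that $c$ takes a constant value $\omega_l$ on each cell $C_l$. The tags with indices $2l-1$ and $2l$ all have weight $\kappa\sum_{k\ne l}\omega_k$. So all members of $\mathcal U_{l-1}$ and $\mathcal U_l$ have weight $1-\kappa\sum_{k\ne l}\omega_k$.

It follows that the members of $\mathcal U_0,\dots,\mathcal U_m$ have a common weight, and then that the $\omega_l$ are equal. The member $\{o_1\}$ shows that the common weight is $\omega_1$. With $r=(m-1)\kappa+1$, we obtain

$$c=\tfrac1r(u,\mathbf 1)\in\mathbb R^X\times\mathbb R^\Omega,\qquad u(U)=1\text{ for all members }U\text{ of }\mathcal U.\tag{4}$$

Conversely, (4) implies that $c(T)=1$ for all $T\in\mathcal T$. It remains to prove, under (4), that $c\in\mathrm{OS}(\mathcal T)$ if and only if $u\in\mathrm{OS}(\mathcal U)$.

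*Inequalities.* Let $c\in\mathrm{OS}(\mathcal T)$, so that $u\ge0$. Let $W$ be an odd sum of $\mathcal U$, with $\mathcal U_j$ contributing an odd number of terms. For each $k$, attach one and the same $2k$-tag $A_k$ to every term from $\mathcal U_k$. This shows that $A_j\cup W$ is an odd sum of $\mathcal T$. Since $|A_j|=r-1$, we get $u(W)\ge1$.

Now let $u\in\mathrm{OS}(\mathcal U)$, and let $W$ be an odd sum of $\mathcal T$. Write $W=W'\mathbin\triangle W''$, where $W'$ is the sum of the tags and $W''\subseteq X\cup\{o_1,o_m\}$ is the sum of the other parts. Let $I$ be the set of indices used an odd number of times. Then $|I|$ is odd, and $W'\cap C_l$ has type $I\setminus\{2l-1,2l\}$.

If $|I|\ge3$, all of these types are non-empty. Lemma 3 and $mD\le q$ give

$$r\,c(W)\ge|W\cap\Omega|\ge\frac{m(q^2-Dq)}2-2\ge\frac{(m-1)q^2}2-2\ge r.$$

If $I=\{i\}$, then $W'$ has at least $(m-1)\kappa=r-1$ points in the cells that $i$ does not omit. When $1<i<2m$, the set $W''$ lies in $X$ and is an odd sum of $\mathcal U$, so $u(W'')\ge1$. When $i=1$, we have $W''\cap\Omega=\{o_1\}$, while $W'\cap C_1$ has even size. So $W$ has a further point in the omitted cell $C_1$. The case $i=2m$ is symmetric. In all cases, $c(W)\ge1$. □

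## 4 Universality

We first pass from odd sums to hypermetrics (Sect. 4.1). We then treat faces of $\mathcal R_n$ (Sect. 4.2) and face figures of the five polytopes (Sect. 4.3).

### 4.1 From odd sums to hypermetrics

This step combines two classical ideas. One is the correspondence between hypermetrics and empty spheres in lattices [1,7]. The other is Construction A, which obtains a lattice from a binary code [4].

Let $\mathcal T$ be a single covering family on $X$, with $\mathrm{OS}(\mathcal T)\ne\emptyset$. Let $v^1,\dots,v^{n-1}$ be the vectors in $\{0,\pm1\}^X$ whose support belongs to $\mathcal T$ and which have at most two negative entries. Let $v^n=-v^1$. An antipodal point plays a similar role in [12, Proposition 19].

Write $\chi^W$ for the incidence vector of $W$, and $\delta^1,\dots,\delta^n$ for the unit vectors of $\mathbb R^n$. For each $e\in X$, fix a member $T\ni e$ and indices $e^+,e^-$ with

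$$v^{e^+}=\chi^T,\qquad v^{e^-}=\chi^T-2\chi^{\{e\}}.$$

Define linear maps $a\mapsto v(a)\in\mathbb R^X$ and $c\mapsto y(c)\in\mathbb R^{E_n}$ by

$$v(a)=\sum_{i=1}^na_iv^i,\qquad y(c)_{ij}=\frac14\sum_{e\in X}c_e(v^i_e-v^j_e)^2.$$

The second map is injective, since $y(c)_{e^+e^-}=c_e$. If $c(T)=\lambda$ for all $T\in\mathcal T$, then $y(c)_{1n}=\lambda$ and $\sum_ec_ev^i_ev^j_e=\lambda-2y(c)_{ij}$ for $i\ne j$. Consequently,

$$\sum_{e\in X}c_e\,v(a)_e^2=\lambda\,\sigma(a)^2+4f_{y(c)}(a)\qquad(a\in\mathbb R^n).\tag{5}$$

Finally, put $L=(|X|+2)(|\mathcal T|+4)$ and define

$$\begin{aligned}H&=\{a\in\mathbb R^n:\sigma(a)=1\},\\H_L&=\{a\in H\cap\mathbb Z^n:\max_i|a_i|\le L\},\\H_0&=\{a\in H_L:v(a)\in\{v^1,\dots,v^n\}\},\\K&=\{y\in\mathbb R^{E_n}:f_y\ge0\text{ on }H_L,\ f_y=0\text{ on }H_0\}.\end{aligned}$$

**Proposition 3** *Let $F=\{y(c):c\in\mathrm{OS}(\mathcal T)\}$. Then $F\subseteq\mathcal R_n$ and $K=\mathbb R_+F$.*

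*Proof* Let $c\in\mathrm{OS}(\mathcal T)$, and let $a\in\mathbb Z^n$ with $\sigma(a)$ odd. The coordinates in which $v(a)$ is odd form an odd sum of $\mathcal T$. So the left-hand side of (5) is at least one, and $y(c)\in\mathcal R_n$. For $a\in H_0$, it equals one. Hence $\mathbb R_+F\subseteq K$.

Now let $y\in K$. We first show that, on $H$, the value $f_y(a)$ depends only on $v(a)$. Consider the space $\{k\in\mathbb R^n:\sigma(k)=0,\ v(k)=0\}$. It contains the integer vectors

$$k^j=2\delta^j-2\delta^1-\sum_{e\in X}(v^j_e-v^1_e)(\delta^{e^+}-\delta^{e^-})\qquad(1\le j\le n).$$

They span the space, because $\sum_jk_jk^j=2k$ for every $k$ in it. Their entries are at most $4|X|+4$ in absolute value. Thus $\delta^i$ and $\delta^i\pm k^j$ lie in $H_0$, and $f_y$ vanishes on the line through these three points. The derivative of $f_y$ in direction $k^j$ is therefore zero at $\delta^1,\dots,\delta^n$. Being affine, it is zero on all of $H$, as required.

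The map $v$ takes $H$ onto $\mathbb R^X$, since $v^{e^+}-v^{e^-}=2\chi^{\{e\}}$. Hence $4f_y(a)=\Psi(v(a))$ on $H$, for a polynomial $\Psi$ of degree at most two that vanishes at every $v^i$.

Given distinct $e,e'\in X$, choose $T\in\mathcal T$ containing both. The polynomial $\Psi$ vanishes at the four vectors obtained from $\chi^T$ by choosing the signs at $e$ and $e'$. So the coefficient of $v_ev_{e'}$ in $\Psi$ is zero. Comparing $v^{e^+}$ with $v^{e^-}$ then shows that the coefficient of $v_e$ is zero. Therefore

$$\Psi(v)=\sum_ec_ev_e^2-\lambda,\qquad\text{where }c(T)=\lambda\text{ for all }T\in\mathcal T.$$

By (5), $f_y=f_{y(c)}$ on $H$. Evaluating at the points $(\delta^i+\delta^j)/2$ gives $y=y(c)$.

It remains to check the inequalities on $c$. The vector $2\delta^{e^+}-\delta^{e^-}\in H_L$ gives $8c_e\ge0$.

Next, write an odd sum $W$ as a sum of distinct members $T_1,\dots,T_{2k+1}$. The alternating sum

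$$w=\chi^{T_1}-\chi^{T_2}+\dots+\chi^{T_{2k+1}}$$

equals $v(a')$ for some $a'\in H\cap\{0,\pm1\}^n$. The entries of $w-\chi^W$ are even, and at most $|\mathcal T|+1$ in absolute value. So

$$a=a'-\sum_e\tfrac12(w-\chi^W)_e(\delta^{e^+}-\delta^{e^-})$$

lies in $H_L$ and satisfies $v(a)=\chi^W$. This gives $c(W)\ge\lambda$.

Since $c\ge0$, we have $\lambda\ge0$. If $\lambda>0$, then $c/\lambda\in\mathrm{OS}(\mathcal T)$. If $\lambda=0$, then $c=0$, because $\mathcal T$ is covering. In both cases, $y\in\mathbb R_+F$. □

### 4.2 Faces of rounded psd polytopes

**Theorem 1** *Given a circuit of size $s$ that describes a non-empty polytope $Q$, one can represent $Q$ in polynomial time as a face $F$ of $\mathcal R_n$, where $n\le s^{O(1)}$. Moreover, $y_{1n}=1$ on $F$, and $\mathbb R_+F$ is a face of $\mathrm{HYP}_n$.*

*Proof* Propositions 1 and 2 represent $Q$ as $\mathrm{OS}(\mathcal T)$. The map $c\mapsto y(c)$ then represents it as the set $F$ of Proposition 3, and $n\le|\mathcal T|(|X|+1)^2+1$.

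The equations $f_y(a)=0$ for $a\in H_0$ define a face of $\mathrm{HYP}_n$. This face is contained in $K$. It also contains $K$, since $K=\mathbb R_+F$ and $F\subseteq\mathcal R_n\subseteq\mathrm{HYP}_n$.

The same equations, together with $y_{1n}=1$, define a face of $\mathcal R_n$. That face contains $F$ and lies in $\{y\in K:y_{1n}=1\}=F$. □

In particular, every pointed rational polyhedral cone is linearly isomorphic to a face of a hypermetric cone. Theorem 1 has the following converse.

**Proposition 4** *Every non-empty face of $\mathcal R_n$ is described by a circuit of size $n^{O(1)}$.*

*Proof* By Fact 2, the face is defined by the inequalities (1) with $\max_i|a_i|\le2\,n!$, together with the reverses of at most $\binom n2$ of them. The circuit reads either a vector $a$ in this range or the index of a reversed inequality, and outputs the corresponding inequality. On any other input, including a vector with $\sigma(a)$ even, it outputs $0\ge0$. □

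### 4.3 Face figures of the five polytopes

We now turn the points of $K$ into valid inequalities for a boolean quadric cone, by writing the vector $a$ in unary.

Take $N=2L(n-1)$ binary variables, and divide them into sets $J_i,J_i'$ of size $L$, for $1\le i<n$. Define $a(x)\in H$ by

$$a_i(x)=\sum_{j\in J_i}x_j-\sum_{j\in J'_i}x_j\quad(i<n),\qquad a_n(x)=1-\sum_{i<n}a_i(x).$$

Every point of $H_L$ has the form $a(x)$. Let $Z=\{x\in\{0,1\}^N:a(x)\in H_0\}$, and note that $0\in Z$.

**Lemma 4** *The linear map that sends $y$ to the function $x\mapsto f_y(a(x))$ on $\{0,1\}^N$ is injective. It takes $K$ onto the cone of polynomial functions of degree at most two that are non-negative on $\{0,1\}^N$ and vanish on $Z$.*

*Proof* A quadratic that vanishes on $\{-L,\dots,L\}^{n-1}$ is zero, and the restriction of $f_y$ to $H$ determines $y$. This gives injectivity. Since $K\subseteq\mathrm{HYP}_n$, the image of $K$ lies in the stated cone.

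Let $p$ belong to that cone, and write it in multilinear form. Complement the variables in each $J'_i$. Then $a_i+L$ is the number of ones in the *class* $J_i\cup J'_i$, and $Z$ is invariant under permutations within classes. We show that $p$ is invariant too.

Exchanging two variables $x_j,x_k$ of one class changes $p$ by $(x_j-x_k)\ell$, where $\ell$ is an affine function of the other variables. So $\ell$ vanishes at every point of $Z$ with $x_j=1$ and $x_k=0$.

Let $x_l$ be any other variable. As $L\ge2$, there is a point with $L$ ones in each class and with $(x_j,x_k,x_l)=(1,0,0)$. It lies in $Z$, because it has $a=\delta^n$. Raising $x_l$ to one gives $a=\delta^i$ for some $i<n$, so the new point also lies in $Z$. Hence $x_l$ has coefficient zero in $\ell$. It follows that $\ell=0$.

Thus $p$ is a polynomial of degree at most two in the class totals. That is, $p(x)=f(a(x))$ for a quadratic function $f$ on $H$. Using $\sigma(a)=1$, we can write $f$ as a homogeneous quadratic form. Its square terms are absent, since $f(\delta^i)=0$ for all $i$. So $f=f_y$ for some $y$, and the conditions on $p$ give $y\in K$. □

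**Theorem 2** *Let $\Pi\subset\mathbb R^d$ be a full-dimensional polytope generated by a circuit of size $s$. There is an $N\le s^{O(1)}$ such that $\Pi$ is a face figure of each of the five polytopes of order $N$.*

*More precisely, each such polytope $\mathcal Y$ has a face $G$ for which an injective linear map $\Theta$ takes the valid inequalities of $\Pi$ onto $D(G)$. It gives a bijection between the facets of $\Pi$ and the facets of $\mathcal Y$ that contain $G$. Given the circuit and a rational interior point of $\Pi$ of encoding length $s^{O(1)}$, one can compute $\Theta$ in polynomial time.*

*Proof* A suitable interior point $b$ exists: take the barycentre of $d+1$ affinely independent output points. The polar

$$Q=\{z\in\mathbb R^d:\ 1-z^T(w-b)\ge0\text{ for all }w\in\Pi\}$$

is a full-dimensional polytope. On clearing denominators, it is described by a circuit of size $s^{O(1)}$.

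Identify $(\lambda,z)$ with the inequality $\lambda-z^T(w-b)\ge0$ in the variable $w$. The valid inequalities of $\Pi$ then form the cone $\mathbb R_+(\{1\}\times Q)$.

Apply Theorem 1 to $Q$. The resulting affine map has its image in the hyperplane $y_{1n}=1$. It therefore extends to an injective linear map on $\mathbb R^{1+d}$, which takes $\mathbb R_+(\{1\}\times Q)$ onto $K$.

Lemma 4 takes $K$ onto the cone of homogeneous valid inequalities for $\mathrm{BQC}_N$ that are tight at the generators indexed by $Z$. Equivalently, these inequalities are tight on the smallest face of $\mathrm{BQC}_N$ containing those generators. By Fact 1, this cone is linearly isomorphic to $D(G)$ for a face $G$ of $\mathcal Y$.

Let $\Theta$ be the composition of the three maps, each of which is computable in polynomial time. It matches the extreme rays of the two cones, and these are the facets in question. □

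A polytope of positive dimension that is not full-dimensional can be made so by deleting coordinates. One cannot replace face figures by faces in Theorem 2, since no 0–1 polytope has a pentagonal face. Again there is a converse.

**Proposition 5** *Every face figure of positive dimension of one of the five polytopes of order $N$ is projectively equivalent to a polytope generated by a circuit of size $N^{O(1)}$.*

*Proof* Let the face $G$ have codimension $k\ge2$. Choose linearly independent facet-inducing inequalities $h_1,\dots,h_k\in D(G)$. As the polytope has 0–1 vertices, we may take them to be integral and of polynomial encoding length. They span the affine functions that vanish on $G$, and $h=\sum_ih_i$ is positive at each vertex outside $G$.

Consider the points $(h_1(w),\dots,h_{k-1}(w))/h(w)$, as $w$ ranges over those vertices. The cone of valid inequalities of their convex hull is linearly isomorphic to $D(G)$. A circuit of polynomial size can test whether a binary vector $w$ is a vertex outside $G$, replace it by a fixed such vertex if not, and output the corresponding point. □

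## 5 Consequences

We give applications to faces (Sect. 5.1), facets (Sect. 5.2) and separation (Sect. 5.3).

### 5.1 A characterisation of the faces

Recall that a problem lies in $\mathcal{NP}/\mathrm{poly}$ if its yes-instances have certificates of polynomial length that can be checked by circuits of polynomial size.

**Corollary 1** *Let $Q_1,Q_2,\dots$ be non-empty rational polytopes whose ambient dimensions and vertex encoding lengths are bounded by a polynomial in the index $k$. The following are equivalent:*

1. *each $Q_k$ is affinely equivalent to a face of some $\mathcal R_n$, with $n$ bounded by a polynomial in $k$;*
2. *deciding whether a given rational inequality is valid for $Q_k$, with $k$ in unary, lies in $\mathcal{NP}/\mathrm{poly}$.*

*Proof* Assume statement 2. The polytope $Q_k$ is defined by inequalities of polynomial encoding length [16, Theorem 10.2]. It is therefore described by a circuit of polynomial size that reads such an inequality and checks a certificate for it. Theorem 1 gives statement 1.

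Assume statement 1. By Fact 2, the vertices of $\mathcal R_n$ have polynomial encoding length. The affine equivalence is determined by its values on affinely independent vertices, so it too has polynomial encoding length. Build it, and the equations of the face, into the checking circuit. By linear programming duality and Carathéodory's theorem, any valid inequality follows from those equations and at most $\binom n2$ of the inequalities in Fact 2, with multipliers of polynomial length. This is the certificate. □

Statement 2 holds whenever one can optimise over $Q_k$ in polynomial time. So the matching, spanning tree and subtour elimination polytopes are affinely equivalent to faces of rounded psd polytopes of polynomial order. By the proof of Theorem 2, so is a polar of $\mathcal P_k$.

For $\mathcal P_k$ itself, validity is co-$\mathcal{NP}$-complete [12, Proposition 4]. Hence the binary psd polytopes satisfy statement 1 if and only if co-$\mathcal{NP}\subseteq\mathcal{NP}/\mathrm{poly}$.

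### 5.2 Facets of the five polytopes

In [12, Sect. 5.2], facets of $\mathcal P_k$ are transferred to the cut polytope provided that they are homogeneous. At the cost of a polynomial increase in the order, this condition can be dropped.

**Corollary 2** *There is a linear map, computable in time polynomial in $k$, that takes all facets of $\mathcal P_k$ bijectively to the facets through one face of a cut polytope of order $k^{O(1)}$.*

*Proof* Proposition 3 of [12] gives a polynomial-time test for binary psd matrices, and hence a small circuit generating $\mathcal P_k$. The barycentre of the points listed in [12, Lemma 1] is an interior point. Apply Theorem 2. □

Exponential complexity already appears in dimension two and in codimension three.

**Corollary 3** *There is an $\varepsilon>0$ with the following properties. For infinitely many $n$, $\mathcal R_n$ has a two-dimensional face with at least $2^{n^\varepsilon}$ vertices. For infinitely many $N$, each of the five polytopes of order $N$ has a face of codimension three that lies in at least $2^{N^\varepsilon}$ facets.*

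*Proof* Consider the polygon with vertices $(j,j^2)$ for $0\le j\le2^k$. It is defined by $z_2\le2^kz_1$ and the inequalities $z_2\ge(2j+1)z_1-j(j+1)$ for $0\le j<2^k$. So it is both described and generated by circuits of size $k^{O(1)}$. Apply Theorems 1 and 2. □

### 5.3 Separation

Letchford and Sørensen asked for the complexity of separating the hypermetric inequalities and their variants. Wei et al. [17] recently proved hardness for the related split inequalities of integer quadratic programming. Theorem 1 gives a short answer for the inequalities of [12].

**Corollary 4** *Testing membership of a rational point in $\mathcal R_n$, or in $\mathrm{HYP}_n$, is co-$\mathcal{NP}$-complete.*

*Proof* Both problems lie in co-$\mathcal{NP}$ by Fact 2. Given a graph, let $Q$ be the set of non-negative node weightings under which every clique has weight at most one. This polytope is full-dimensional, and a circuit describing it can be built in polynomial time. The constant vector $z$ with entries $1/k$ lies in $Q$ if and only if there is no clique with $k+1$ nodes.

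Let $y$ be the image of $z$ under the map of Theorem 1. It lies in the affine hull of $F$. Since $F$ and $\mathbb R_+F$ are faces and $y_{1n}=1$, the statements $y\in\mathcal R_n$, $y\in\mathrm{HYP}_n$ and $z\in Q$ are equivalent. □

By the covariance mapping, the same holds for the Boros–Hammer and hypermetric correlation inequalities.

## 6 Conclusions

Up to affine equivalence and a polynomial change in size, the faces of rounded psd polytopes are exactly the polytopes whose inequalities are output by small circuits. Up to projective equivalence, the face figures of the five polytopes are, in the same sense, those whose vertices are output by small circuits. The binary psd polytopes are thus master polytopes for a much larger class than the four families considered in [12], and the cut polytopes share this property.

Our polynomial bounds have high degree, and we have not tried to reduce it. It would be useful to know the true exponents. One may also ask which subclasses of the rounded psd inequalities, such as the odd clique inequalities, define polytopes with the same range of faces.

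## References

1. Assouad, P.: Sur les inégalités valides dans $L^1$. Eur. J. Combin. **5**, 99–112 (1984)
2. Avis, D., Umemoto, J.: Stronger linear programming relaxations of max-cut. Math. Program. **97**, 451–469 (2003)
3. Billera, L.J., Sarangarajan, A.: All 0–1 polytopes are traveling salesman polytopes. Combinatorica **16**, 175–188 (1996)
4. Conway, J.H., Sloane, N.J.A.: Sphere Packings, Lattices and Groups, 3rd edn. Springer, New York (1999)
5. De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. **17**, 806–821 (2006)
6. Deza, M., Dutour Sikirić, M.: The hypermetric cone on 8 vertices and some generalizations. arXiv:1503.04554 (2015)
7. Deza, M., Grishukhin, V.P., Laurent, M.: The hypermetric cone is polyhedral. Combinatorica **13**, 397–411 (1993)
8. Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Springer, Berlin (1997)
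9. Dillon, J.F., Schatz, J.R.: Block designs with the symmetric difference property. In: Proceedings of the NSA Mathematical Sciences Meetings, pp. 159–164 (1987)
10. Fiorini, S.: How to recycle your facets. Discrete Optim. **3**, 136–153 (2006)
11. Fiorini, S., Massar, S., Patra, M.K., Tiwary, H.R.: Generalised probabilistic theories and conic extensions of polytopes. arXiv:1310.4125 (2013)
12. Letchford, A.N., Sørensen, M.M.: Binary positive semidefinite matrices and associated integer polytopes. Math. Program. **131**, 253–271 (2012)
13. Maksimenko, A.N.: An analog of the Cook theorem for polytopes. Russian Math. **56**(8), 28–34 (2012)
14. McFarland, R.L.: A family of difference sets in non-cyclic groups. J. Combin. Theory Ser. A **15**, 1–10 (1973)
15. Rosenberg, I.G.: Reduction of bivalent maximization to the quadratic case. Cahiers Centre Études Rech. Opér. **17**, 71–74 (1975)
16. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
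17. Wei, L., Xu, T., Yu, K.: On the Chvátal–Gomory closure of integer quadratic programs. arXiv:2610.34053 (2026)
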